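# A Sharp Budget Threshold for Fair Rumor Mitigation Against a Throttled Rumor

Claude

*Autonomous unpublished manuscript*

***Abstract*—When corrections travel more slowly than rumors, selecting truth seeds is a non-submodular problem. The published guarantees, including those for the FAIR-TLRM problem of Fu et al., are data-dependent. We determine what extra seeds and a slower rumor buy in the worst case. We work in the TCIC model on directed $n$-node networks, with zero activation windows and bounded mean meeting delays. A *throttle* removes a fixed fraction $\theta\in(0,1)$ of the rumor's delay advantage on each edge and lets the truth win ties. Let**

$$\beta^*(n)=\frac{\ln^2 n}{2\ln\frac1{1-\theta}}.$$

**For every $\kappa>1$ and $r>\kappa/(\kappa-1)$, a randomized polynomial-time algorithm finds at most $\kappa\beta^*b$ seeds whose loss against the throttled rumor is at most $r$ times the best loss of $b$ seeds against the original rumor, plus an arbitrarily small fraction of the total user weight. The same budget serves any number of groups at once. Unless NP ⊆ BPP, no ratio below $\kappa/(\kappa-1)$ is possible, and for $\kappa\le1$ no constant ratio is possible. Without a throttle, even $2^{(\log n)^{1-\delta}}b$ seeds do not suffice.**

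***Index Terms*—Rumor Mitigation, Fairness, Resource Augmentation, Hardness of Approximation**

## I. Introduction

A platform can answer a rumor by recruiting a few users to spread a correction. If both messages use the same edges at the same speed, greedy selection has a constant approximation ratio [2]. False news is, however, typically faster than the truth [3]. The Temporal Competitive Independent Cascade (TCIC) model [4] includes this difference, and its objective is no longer submodular.

Fu, Chang, Ke and Chen [1] add engagement weights and a maximin fairness constraint, which gives the FAIR-TLRM problem. Their sandwich guarantee contains a factor that depends on the instance. Their case studies also identify two things that make fair mitigation work better: a larger budget and a slower rumor. We ask the corresponding worst-case question. *How many more seeds, and how much slowdown, let an efficient algorithm compete with the optimum on every network?*

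**Case Study.** Suppose that a hop takes the rumor one time unit and the truth six. A correction that reaches the 100th node of a rumor path at time 100 is already late for the 101st. An algorithm must therefore choose exactly where to stop each path.

Now raise the rumor's delay to two, which removes a fifth of its advantage. The same correction is in time for nodes 100 through 125. Up to a factor of $5/4$, a path has only logarithmically many positions to choose from.

**Challenges and Our Contributions.** This observation leads to an algorithm, and the algorithm turns out to be optimal. Table I gives the result in the setting of the abstract. Throttling alone saves nobody, since an unopposed rumor reaches the same users at any speed.

TABLE I. INFIMUM OF THE ACHIEVABLE LOSS RATIOS, ASSUMING NP ⊄ BPP

| Throttle | Number of seeds | Loss ratio |
|---|---|---|
| none | $2^{(\log n)^{1-\delta}}\,b$ | $\infty$ |
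| fixed $\theta\in(0,1)$ | $\kappa\beta^*b$ with $\kappa\le1$ | $\infty$ |
| fixed $\theta\in(0,1)$ | $\kappa\beta^*b$ with $\kappa>1$ | $\kappa/(\kappa-1)$ |

The algorithm must handle exponentially many rumor paths, so it cannot use a union bound over them. We weight each path by the logarithmic growth of the rumor's lead and control only $n$ random variables per possible world.

The lower bound must make two logarithmic losses multiply. We hash the labels of a Label Cover instance to time scales. A scale of duration $t$ has room for about $n/t$ parallel routes and costs a factor $\ln(n/t)$. Summing over the scales gives $\beta^*$.

**Contributions and Roadmap.**

- We define the throttle and state the main theorem (§ III).
- We prove the lower bounds, already for acyclic networks with one rumor seed, one group and unit weights (§ IV).
- We give a matching algorithm for any number of groups (§ V).
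- We derive guarantees for FAIR-TLRM, for a uniform slowdown, and for most rumor speeds without further slowdown. These assume a lower bound on each group's exposure (§ VI).

## II. Related Work

**Rumor Mitigation.** The closest works are [1] and [4]. Both prove NP-hardness and non-submodularity under TCIC and apply the sandwich method [5]. Tong et al. [6] prove strong inapproximability for several cascades with node-dependent priorities. For a vaccine that spreads as fast as the infection, Anshelevich et al. [7] obtain a ratio of $1-1/e$ for the number of saved nodes and a logarithmic ratio for the budget. Fair seeding has been studied for a single cascade [8] and for non-spreading blockers [9].

**Bicriteria Algorithms.** The trade-off $(\kappa,\kappa/(\kappa-1))$ comes from threshold rounding for unbalanced cuts [10]. Babay et al. [11] combine sampled worlds, a path LP and independent rounding for edge deletion. They obtain a logarithmic budget factor when the expected number of paths is polynomial. We use their outline, with a different relaxation and an analysis that does not count paths. Comparing an algorithm to an optimum that has a speed handicap is an idea from scheduling [12].

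**Approximation Thresholds.** Our reduction builds on the $\ln n$ threshold for Set Cover [13]–[15], in particular on partition systems and agreement tests. Splitting by hashing follows Naor et al. [16]. Hiding a query among random ones goes back to Feige and Kilian [17]. A different covering problem with nearly log-squared hardness is Group Steiner Tree [18].

## III. Preliminaries

### A. The TCIC Model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and rumor seeds $S_F$. A *possible world* $X$ specifies a set of live edges, shared by both campaigns, and integer delays $1\le d^F_e\le d^T_e$ for the rumor and the truth.

A truth seed set $S\subseteq V\setminus S_F$ starts together with $S_F$ at time 0. Every other node permanently adopts the first message that it receives and forwards it along its live out-edges. Thus activation windows are zero, which is the default in [1]. Ties may be resolved by any rule, including the proportional rule of [1], [4].

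In a *TCIC instance with parameter $\lambda$*, edges are live independently, $d^F_e=1$, and the $d^T_e$ are independent geometric variables with means at most $\lambda$.

### B. Throttling

The *lag* of an edge is $\ell_e=d^T_e-d^F_e$. For rational $\theta\in[0,1)$ put

$$d^\theta_e=d^F_e+\theta\ell_e,\qquad \rho=\frac1{1-\theta}.$$

For $\theta>0$, the *throttled process* uses rumor delays $d^\theta_e$ and resolves ties for the truth. This tie rule amounts to delaying the rumor's start by an arbitrarily short time. If all edges have the same delays, throttling simply scales the rumor's speed.

### C. Problem Definition

Given weights $w(v)\ge0$, let $L^\theta(S)$ be the expected weight of the nodes that adopt the rumor in the throttled process. Let $L^0(S)$ be the same quantity in the original process. For a partition of $V$ into groups $C_i$, define $L_i^\theta$ and $L_i^0$ by counting only $C_i$. The baseline losses $L(\emptyset)$ and $L_i(\emptyset)$ do not depend on $\theta$.

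The *save ratio* of a group is the fraction of its baseline loss that is avoided. The maximin value for budget $b$ is

$$\mathit{opt}=\max_{|S|\le b}\ \min_i\Big(1-\frac{L^0_i(S)}{L_i(\emptyset)}\Big).$$

FAIR-TLRM [1] maximizes the loss reduction $L(\emptyset)-L^0(S)$ over sets of at most $b$ seeds that give every group a save ratio of at least $\alpha\cdot\mathit{opt}$. Write $\mathrm{OPT}=\min_{|S|\le b}L^0(S)$.

**Definition 1.** *A pair $(\beta(n),r)$ is* achievable *if, for every fixed $\eta>0$, some randomized polynomial-time algorithm returns on all sufficiently large instances, with probability at least $2/3$, a set $S$ with*

$$|S|\le\beta(n)\,b,\qquad L^\theta(S)\le r\cdot\mathrm{OPT}+\eta\,w(V).$$

**Theorem 1.** *Fix rationals $\lambda>1$ and $\theta\in(0,1)$, and constants $\kappa,r>0$. Consider TCIC instances with parameter $\lambda$.*

1. *If $\kappa>1$ and $r>\kappa/(\kappa-1)$, then $(\kappa\beta^*,r)$ is achievable.*
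2. *If $\kappa\le1$, or if $\kappa>1$ and $r<\kappa/(\kappa-1)$, then $(\kappa\beta^*,r)$ is not achievable unless* NP ⊆ BPP.

The proof is completed at the end of § V.

## IV. Problem Characteristics

**Escaping Walks.** Fix a world. Let $\mathrm{dist}$ be the shortest-path distance over live edges with lengths $d^T_e$. A *rumor walk* is a live walk $P=(v_0,\dots,v_k)$ with $v_0\in S_F$. Let $t_i^\theta$ be the sum of $d_e^\theta$ over its first $i$ edges. We say that $P$ *$\theta$-escapes* $S$ if $\mathrm{dist}(S,v_i)>t^\theta_i$ for all $i$.

**Lemma 1.** *Let the rumor have delays $d^\theta_e$, where $\theta\in[0,1)$.*

*(a) Under any tie rule, the last node of a $\theta$-escaping walk adopts the rumor.*

*(b) If ties go to the truth, every node that adopts the rumor ends a $\theta$-escaping simple path.*

*Proof.* (a) The truth cannot reach $v_i$ before time $\mathrm{dist}(S,v_i)$. By induction, $v_i$ adopts the rumor by time $t_i^\theta$.

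(b) We claim that each node $u$ at finite distance from $S$ either adopts the truth by time $\mathrm{dist}(S,u)$, or adopts the rumor strictly earlier. Use induction along a shortest path from $S$. If the predecessor of $u$ is of the first kind, the truth reaches $u$ by time $\mathrm{dist}(S,u)$ and wins any tie. If it is of the second kind, the rumor reaches $u$ strictly before that time, because $d^\theta_e\le d^T_e$. The claim holds in both cases.

Now trace the rumor back from an adopter to $S_F$. On the resulting simple path, $v_i$ adopts the rumor at time $t_i^\theta$. By the claim, the path escapes. □

In particular, for $\theta>0$ adding seeds never increases a throttled loss.

**Hardness.** Call an instance *uniform* if it is acyclic, has one rumor seed and unit weights, has all edges live with $d^F_e=1$, and has independent geometric truth delays of mean exactly $\lambda$. For integer $\lambda$, the proof below also works with $d^T_e\equiv\lambda$.

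**Theorem 2.** *Fix rationals $\lambda>1$, $\theta\in(0,1)$ and $y\in(0,1]$, and constants $0<\kappa<1/y$ and $\epsilon>0$. On uniform instances it is NP-hard to distinguish the following cases.*

- *Yes: some set of at most $b$ seeds has $L^0(S)\le(1-y+\epsilon)n$.*
- *No: every set of at most $\kappa\beta^*(n)\,b$ seeds has $L^\theta(S)\ge(1-\epsilon)n$.*

*For $y=1$ one may take $\epsilon=n^{-c}$, for some constant $c>0$. This last statement also holds for $\theta=0$, with $\kappa\beta^*(n)$ replaced by $2^{(\log n)^{1-\delta}}$ for any fixed $\delta\in(0,1)$.*

The proof passes through monotone formulas of the following shape.

- A *clause* is a possibly empty OR of variables.
- A *layer* is a nonempty AND of clauses.
- A *block* is an OR of layers numbered $1,\dots,q$.
- A *formula* is a nonempty AND of blocks.

A *system of size $N$ and widths $W_1,\dots,W_q$* is a nonempty list of formulas with at most $N$ variables, at most $N$ blocks in total, $q\le N$, and at most $W_j$ clauses in the $j$-th layer of each block. We identify an assignment with its set of true variables.

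**Lemma 2.** *Fix a rational $y\in(0,1]$ and $\gamma\in(0,1/10)$. Fix a rule, computable in time polynomial in $N$, that gives positive integer widths with*

$$q=O(\ln N),\qquad W_j\le N^{O(1)},\qquad \Xi:=\sum_j\ln W_j=\Omega(\ln^2N).$$

*Given a system of size $N$ with these widths, and $b\le\sqrt N$, it is NP-hard to distinguish the following cases.*

- *Some $b$ variables satisfy at least a fraction $y$ of the formulas.*
- *Every set of at most $(1-4\gamma)\Xi b/y$ variables satisfies at most a fraction $3\gamma$.*

The proof is in the Appendix. The next lemma turns a system into a network.

**Lemma 3.** *Fix rationals $\lambda>1$ and $\theta\in[0,1)$. Take a system of sufficiently large size $N$ with variable set $Y$. Take integers $t_0=N^{10},t_1,\dots,t_q$ and $Z\le N^{O(1)}$ such that*

$$t_j\ge\rho\,t_{j-1}+t_j^{0.8},\qquad W_jt_j\le Z\qquad(1\le j\le q).\tag{1}$$

*One can construct in polynomial time a uniform instance with $Y\subseteq V$ and $n\le N^8Z$ that has the following properties. Here $y(S)$ is the fraction of formulas satisfied by $S\cap Y$.*

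*(a) If $S\subseteq Y$, then $L^0(S)\le(1-y(S)+5/N)\,n$.*

*(b) If $S$ is any set of at most $N$ seeds, then $L^\theta(S)\ge(1-y(S)-5/N)\,n$.*

*Proof.* **Construction.** Start with a rumor seed $o$ and one node per variable. All paths below have fresh inner nodes. For each block, build $N+1$ copies of the following *gadget*, which has junctions $z_0,\dots,z_q$.

- An *entry path* of $t_0$ edges leads from $o$ to $z_0$.
- For each clause of layer $j$, a *route* of $t_j-t_{j-1}$ edges leads from $z_{j-1}$ to $z_j$. Its first inner node is its *head*.
- For each variable of that clause, a *feeder* of $\lfloor(t_{j-1}-t_{j-1}^{0.6})/\lambda\rfloor$ edges leads from the variable to the head.

Give each formula $N^2$ *hubs*. Join the last junction of each of its gadgets to each of its hubs by an *exit path* of $Nt_q$ edges. Give each hub $N^4Z$ new out-neighbors, its *followers*.

A gadget with its exit paths has at most $2N^3Z$ nodes. Hence there are at most $3N^5Z$ non-followers, and between $N^6Z$ and $N^7Z$ followers. So $n\le N^8Z$, and non-followers are at most a fraction $3/N$ of all nodes.

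Put $\mu=1+\theta(\lambda-1)$, so that $\lambda-\mu=(\lambda-1)/\rho$. Call a world *typical* if every $k$-edge subpath of an entry path, route, feeder or exit path has truth delay within $\max(k,t_0)^{0.6}$ of $\lambda k$. Its $d^\theta$-delay is then within the same error of $\mu k$. By Bernstein's inequality for sub-exponential variables, each of the $O(n^2)$ subpaths fails with probability $\exp(-\Omega(t_0^{0.2}))$. The world is therefore typical with probability at least $1-1/N$. Fix a typical world.

**Part (a).** Suppose that $S$ satisfies a formula. Each of its gadgets has a layer $j$ in which every head has a feeder from $S$. The rumor cannot enter a feeder, so the truth reaches these heads by time $t_{j-1}$. The rumor needs time $t_{j-1}+1$. These heads separate $o$ from the formula's hubs, so none of its followers adopts the rumor. Non-followers and atypical worlds add at most $4n/N$ to the loss.

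**Part (b).** Suppose that $S\cap Y$ does not satisfy a formula. Choose a false block, and a copy of its gadget that has no seed among its own nodes. In each layer choose a route whose clause misses $S$.

Call a hub *clean* if $S$ avoids the hub, its followers, and the inner nodes of all exit paths into it. At most $N$ hubs are not clean. Let $P$ follow the chosen gadget's entry path and chosen routes, then its exit path to a clean hub, then an edge to a follower. We show that $P$ $\theta$-escapes $S$.

No seed can reach $o$ or $z_0$. For $k\ge1$, a path from $S$ to $z_k$ consists of a feeder in some layer $j\le k$ and $t_k-t_{j-1}-1$ route edges. It has at most $N+1$ pieces, and $N\le t_k^{0.1}$. Its truth delay is therefore at least

$$t_{j-1}+\lambda(t_k-t_{j-1})-O(t_k^{0.7}).$$

The path $P$ reaches $z_k$ by time $\mu t_k+O(t_k^{0.7})$. By (1), the difference is at least

$$\frac{\lambda-1}{\rho}\,(t_k-\rho\,t_{k-1})-O(t_k^{0.7})>0.$$

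A path from $S$ to the clean hub contains a whole exit path, so its truth delay is at least $(\lambda-o(1))Nt_q$. The path $P$ arrives by time $(\mu+o(1))Nt_q$, and $\mu<\lambda$.

Every other node of $P$ can be reached from $S$ only through its predecessor on $P$. It inherits the required inequality because $d^T_e\ge d^\theta_e$.

By Lemma 1(a), all followers of the formula's clean hubs adopt the rumor. Hence $L^\theta(S)\ge(1-y(S))(1-1/N)^2(1-3/N)\,n$, which gives (b). □

*Proof of Theorem 2.* Since $\kappa y<1$, we can choose $\gamma<\min(\epsilon/3,1/10)$, a rational $\sigma>\rho$ and an integer $K>10$ with

$$\frac{(1-4\gamma)(K-10)^2}{y\ln\sigma}>\frac{\kappa(K+8)^2}{\ln\rho}.\tag{2}$$

Set $Z=N^K$, $t_0=N^{10}$ and $t_j=\lceil\sigma t_{j-1}\rceil$. Let $q$ be the last index with $t_q\le Z$, and let $W_j=\lfloor Z/t_j\rfloor$. Then (1) holds for large $N$.

We have $q=(1+o(1))(K-10)\ln N/\ln\sigma$ and $W_j\ge\sigma^{q-j}/2$. Thus

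$$\Xi\ge(1-o(1))\frac{(K-10)^2\ln^2N}{2\ln\sigma}.$$

Apply Lemma 2 with these widths, and then Lemma 3. Since $n\le N^{K+8}$, inequality (2) gives $\kappa\beta^*(n)\le(1-4\gamma)\Xi/y$ for large $N$. Also $\kappa\beta^*(n)b\le N$. The two cases of Lemma 2 now yield the two cases of the theorem.

For $y=1$, first replace the system by the conjunction of all its formulas. This single formula is satisfied in the first case, and is satisfied by no set of the permitted size in the second. The error is then $5/N\le n^{-c}$.

For $\theta=0$ we use the theorem of Dinur and Safra [19]. For every $\delta>0$, given an AND of ORs of ANDs of variables of total size $N_0$, it is NP-hard to distinguish whether $b$ variables can satisfy it or more than $2^{(\log N_0)^{1-\delta/2}}b$ are needed. Such an expression is a formula with singleton clauses. Take $N=N_0^2$ and pad each block to $q=N$ layers with false layers. Apply Lemma 3 with $\rho=1$, $t_j=(j+1)N^{10}$ and $Z=N^{13}$. Since $n=N_0^{O(1)}$, the claim follows. □

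## V. FAIR-TLRM Algorithms

This section applies to any distribution of worlds that can be sampled in polynomial time. Fix $\theta\in(0,1)$ and $\eta\in(0,1/2)$. Let $\Lambda$ be an integer such that, with probability at least $1-\eta$, all delays are at most $\Lambda$. For TCIC instances, $\Lambda=\lceil\lambda\ln(n^2/\eta)\rceil$ suffices.

### A. A Lag-Weighted Relaxation

Fix a world $X$ with delays at most $\Lambda$, and a rumor walk $P=(v_0,\dots,v_k)$ with $k<n$. Let $h_i$ be the total lag of its first $i$ edges, so that $t^\theta_i=t_i^0+\theta h_i$. Define the balls

$$B(v,t)=\{s\in V\setminus S_F:\mathrm{dist}(s,v)\le t\},\qquad B_i=B(v_i,t_i^\theta).$$

Let $\pi_i$ be the following number, rounded up to a multiple of $1/n$:

$$\begin{cases}1&\text{if } i=k,\\ \min\{1,h_{i+1}\}&\text{if } i<k\text{ and }h_i=0,\\ \min\{1,\log_\rho(h_{i+1}/h_i)\}&\text{if } i<k\text{ and }h_i>0.\end{cases}$$

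The next lemma shows that every interception collects weight at least one, while a few positions cannot carry much weight.

**Lemma 4.** *(a) If $P$ does not $0$-escape $S$, then $\sum_i\pi_i|S\cap B_i|\ge1$.*

*(b) Every set $I$ of indices satisfies $\sum_{i\in I}\pi_i\le3+\log_\rho(1+\Lambda|I|)$.*

*Proof.* (a) Choose $s\in S$ and $i$ with $\mathrm{dist}(s,v_i)\le t_i^0$. Continuing along $P$ gives, for $j\ge i$,

$$\mathrm{dist}(s,v_j)\le t_j^0+h_j-h_i.$$

The right side is at most $t_j^\theta$ whenever $h_j\le\rho h_i$. Let $j$ be the last such index. Then $s$ lies in $B_i,\dots,B_j$.

If $j=k$ or $h_i=0$, then $\pi_j=1$. Otherwise, either one of $\pi_i,\dots,\pi_j$ equals 1, or their sum is at least $\log_\rho(h_{j+1}/h_i)>1$.

(b) The final index, the possible index with $h_i=0<h_{i+1}$, and all the rounding together contribute at most 3. Let $i_1<i_2<\cdots$ be the indices in $I\setminus\{k\}$ with $h_i\ge1$. Let $\ell_a$ be the lag of the edge leaving position $i_a$. Then $h_{i_a}\ge1+\ell_1+\dots+\ell_{a-1}$, so

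$$\prod_a\frac{h_{i_a+1}}{h_{i_a}}\le\prod_a\frac{1+\ell_1+\dots+\ell_a}{1+\ell_1+\dots+\ell_{a-1}}\le1+\Lambda|I|.\qquad\square$$

For a nonnegative vector $x$ on $V\setminus S_F$, write $x(B)=\sum_{s\in B}x_s$. Define the *protection* of $v$ by

$$f_{X,v}(x)=\min\Big\{1,\ \min_P\sum_i\pi_i\,x(B_i)\Big\}.$$

Here $P$ ranges over rumor walks to $v$ with fewer than $n$ edges, and an empty minimum is $\infty$. This function is concave in $x$.

### B. Rounding

Set

$$J=\Big\lceil\ln\frac{2n}\eta\Big\rceil,\qquad A=\frac{2eJn}{\eta},\qquad \Gamma=\Big\lceil3J+\frac{\ln^2(2\Lambda A)}{2\ln\rho}\Big\rceil.$$

We always have $\Gamma=O(\theta^{-1}\ln^2(n\Lambda/\eta))$. If $\theta$ is fixed and $\Lambda/\eta=n^{o(1)}$, then $\Gamma=(1+o(1))\beta^*(n)$.

**Lemma 5.** *Fix $X$, $x$ and $\beta>0$. Put each $s$ into $S$ independently with probability $\min\{1,\beta x_s\}$. With probability at least $1-\eta$, every node $v$ that adopts the throttled rumor has $f_{X,v}(x)\le\Gamma/\beta$.*

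*Proof.* Let $m(v)=x(\{s:\mathrm{dist}(s,v)<\mathrm{dist}(S,v)\})$. The balls around $v$ are nested. If $\beta m(v)>z\ge0$, then $S$ misses the smallest of these balls $B$ that has $\beta x(B)>z$. Hence $\Pr[\beta m(v)>z]\le e^{-z}$.

Let $Q(z)$ count the nodes with $\beta m(v)>z$. By Markov's inequality, with probability at least $1-\eta$,

$$Q(J)=0,\qquad Q(j)\le\frac{2Jn}{\eta}e^{-j}\quad(j=0,\dots,J-1).$$

On this event $Q(z)\le Ae^{-z}$ for all $z\ge0$. Since $Q(z)$ is an integer,

$$\ln(1+\Lambda Q(z))\le\max\{0,\ \ln(2\Lambda A)-z\}.$$

Suppose that $v$ adopts the rumor, and take the escaping simple path from Lemma 1(b). On this path $x(B_i)\le m(v_i)$. Its nodes are distinct, so at most $Q(z)$ indices have $\beta m(v_i)>z$. Lemma 4(b) gives

$$\beta\sum_i\pi_ix(B_i)\le\int_0^J\sum_{i:\,\beta m(v_i)>z}\pi_i\,dz\le\int_0^J\big(3+\log_\rho(1+\Lambda Q(z))\big)\,dz\le\Gamma.\qquad\square$$

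### C. The Algorithm

The input includes nonnegative weight functions $w_1,\dots,w_c$ and positive scales $\Delta_1,\dots,\Delta_c$. We write $L_i$ for the loss under $w_i$. Groups correspond to restrictions of $w$, and they may overlap. Put

$$\xi^*=\min_{|S|\le b}\ \max_i\frac{L^0_i(S)}{\Delta_i}.$$

**Algorithm 1** Lag-Rounding

**Input:** the instance, $(w_i,\Delta_i)_{i\le c}$, $b$, $\theta$, $\kappa>1$, $\eta$, $\Lambda$. **Output:** $S$.

1. Sample $M=\lceil2n/\eta^2\rceil$ independent worlds, conditioned on all delays being at most $\Lambda$.
2. Minimize $\xi\ge0$ over $x\ge0$ with $\sum_sx_s\le b$, subject to
$$\frac1M\sum_X\sum_vw_i(v)\big(1-f_{X,v}(x)\big)\le\xi\Delta_i+2\eta\,w_i(V)\quad\text{for all }i.$$
3. Put each $s$ into $S$ independently with probability $\min\{1,\kappa\Gamma x_s\}$.

**Theorem 3.** *Let $r=\kappa/(\kappa-1)$. Algorithm 1 runs in expected time polynomial in the input size, $\Lambda$ and $1/\eta$. With probability at least $8/9$, it returns a set with $|S|\le\kappa\Gamma b+5\sqrt{\kappa\Gamma b}$ and*

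$$L_i^\theta(S)\le r\,\xi^*\Delta_i+24\,r\eta\,w_i(V)\qquad\text{for all }i.$$

*Proof.* **Running time.** Replace each $f_{X,v}(x)$ by a variable in $[0,1]$ that is bounded above by $\sum_i\pi_ix(B_i)$ for every admissible walk. This makes Step 2 a linear program.

The term $\pi_ix(B_i)$ depends only on the state $(i,v_i,t_i^0,h_i)$ and on the next edge, or on the decision to stop. There are at most $n^4\Lambda^2$ states, and they form an acyclic graph. A shortest-path computation therefore separates the constraints, and the ellipsoid method applies. The rounded weights can be computed exactly by comparing powers of rational numbers.

**Sampling.** For each seed set $S'$ and node $v$, consider the event that some walk to $v$ $0$-escapes $S'$, and the event that some walk to $v$ $\theta$-escapes $S'$. Conditioning changes each probability by at most $\eta$. By Hoeffding's inequality, all sample frequencies are within $2\eta$ of the true probabilities, except with probability $4n2^ne^{-4n}<0.02$. Assume that they are.

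**Value of the program.** Let $S^*$ attain $\xi^*$. By Lemma 4(a), $f_{X,v}(\mathbf 1_{S^*})=1$ unless some walk to $v$ $0$-escapes $S^*$. In that case $v$ adopts the original rumor, by Lemma 1(a). Thus $(\mathbf 1_{S^*},\xi^*)$ is feasible, and the optimal $\xi$ is at most $\xi^*$.

**Rounding.** Apply Lemma 5 with $\beta=\kappa\Gamma$. By Markov's inequality, with probability at least $0.95$ its conclusion holds in all but a fraction $20\eta$ of the sampled worlds. Where it holds, every adopter has $f_{X,v}(x)\le1/\kappa$, and so $1\le r(1-f_{X,v}(x))$.

The sample average of the $i$-th loss is therefore at most

$$r\big(\xi^*\Delta_i+2\eta w_i(V)\big)+20\eta w_i(V).$$

Passing to the true expectation adds at most $2\eta w_i(V)$.

Finally, the mean and variance of $|S|$ are at most $\kappa\Gamma b$. By Chebyshev's inequality the size bound fails with probability at most $0.04$. The total failure probability is less than $1/9$. □

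*Proof of Theorem 1.* For part 1, choose a rational $\kappa'\in(1,\kappa)$ with $\kappa'/(\kappa'-1)\le r$. Run Algorithm 1 with $\kappa'$, the single weight function $w$, $\Delta_1=1$, and error parameter at most $\eta/(24r)$. Here $\Lambda=O(\ln n)$, so $|S|\le(\kappa'+o(1))\beta^*b\le\kappa\beta^*b$ for large $n$. Stopping after ten times the expected running time keeps the success probability above $2/3$.

For part 2, the hypothesis gives a rational $y\in(0,1]$ with $\kappa y<1$ and $r(1-y)<1$. Choose $\epsilon,\eta>0$ with $r(1-y+\epsilon)+\eta<1-\epsilon$. Run the assumed algorithm on the instance of Theorem 2, check the size of its output, and estimate $L^\theta(S)/n$ by simulation. This distinguishes the two cases with bounded error. □

## VI. Trade-Off: Fairness, Budget and Speed

Consider a TCIC instance with parameter $\lambda$, and let $\delta\in(0,1)$. Suppose that we know $\zeta>0$ with $L_i(\emptyset)\ge\zeta\,w(C_i)>0$ for every group. Put $H=\ln(n\lambda/(\delta\zeta))$. The algorithms in this section run in expected time polynomial in the input size, $\lambda$, $1/\delta$ and $1/\zeta$. They succeed with probability at least $2/3$.

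**Impact of Fairness.** One seed set can nearly match both the fairest and the most effective campaign of budget $b$.

**Corollary 1.** *For $\theta\in(0,1)$, one can find $O(\theta^{-1}\delta^{-1}H^2)\,b$ seeds such that, in the throttled process, every group has save ratio at least $\mathit{opt}-\delta$ and the total loss is at most $\mathrm{OPT}+\delta L(\emptyset)$.*

Up to these additive errors, the set meets the constraint and attains the optimal value of FAIR-TLRM for every $\alpha\in[0,1]$ at once.

*Proof.* Set $\kappa=1+2/\delta$, so that $r=1+\delta/2$, and set $\eta=\delta\zeta/100$. By sampling, find scales with

$$L_i(\emptyset)\le\Delta_i\le L_i(\emptyset)+4\eta w(C_i),$$

with failure probability at most $1/9$. Then $\xi^*\le1-\mathit{opt}$. Theorem 3, applied to the groups, gives

$$\frac{L_i^\theta(S)}{L_i(\emptyset)}\le r(1-\mathit{opt})+\frac{28r\eta}{\zeta}\le1-\mathit{opt}+0.92\,\delta.$$

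A second run, with the single weight function $w$, gives a total loss of at most $\mathrm{OPT}+0.86\,\delta L(\emptyset)$. Return the union of the two sets. □

**Impact of a Uniform Slowdown.** The throttle depends on the realized lag of each edge. At the cost of a larger budget, this dependence and the tie convention can both be removed.

**Corollary 2.** *Let $\epsilon\in(0,1)$ be rational. Suppose that the rumor's delay is raised to $1+\epsilon$ on every edge, under any tie rule. Then the two guarantees of Corollary 1 hold with $O(\lambda\epsilon^{-1}\delta^{-1}H^3)\,b$ seeds.*

*Proof.* Use Corollary 1 with $\theta=\epsilon/\Lambda$. In a world with delays at most $\Lambda$, every edge has $d_e^\theta<1+\epsilon$. We prove two statements by induction on the adoption time $t$.

1. A node that adopts the truth at time $t$ in the throttled process adopts it by time $t$ in the slowed process.
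2. A node that adopts the rumor at time $t$ in the slowed process adopts it by time $t$ in the throttled process.

Both hold for seeds. For statement 1, induction shows that the truth reaches the node by time $t$ in the slowed process. If the rumor also reached it by then, statement 2 for the sender would bring the rumor there strictly before $t$ in the throttled process. This is impossible.

For statement 2, induction shows that the rumor reaches the node before $t$ in the throttled process. The node cannot adopt the truth there, by statement 1.

So in these worlds the slowed rumor has no additional adopters. The remaining worlds have probability at most $\eta$ and add at most $0.01\,\delta$ to each normalized loss. □

**Impact of the Relative Speed.** At most speeds, the algorithm can compete with the optimum for the same speed. Let $I=1+\lceil4/\delta^2\rceil$. For $0\le j<I$, let instance $j$ have rumor delays $d^F_e+(j/I)\ell_e$, with ties going to the truth.

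**Corollary 3.** *For all but a fraction $\delta$ of the indices $j\in\{1,\dots,I-1\}$, one can find $O(\delta^{-3}H^2)\,b$ seeds that meet both guarantees of Corollary 1 on instance $j$, relative to that instance's own values of $\mathit{opt}$ and $\mathrm{OPT}$.*

*Proof.* By Lemma 1, both $\mathit{opt}$ and $\mathrm{OPT}/L(\emptyset)$ are monotone in $j$. Both lie in $[0,1]$. So there are at most $4/\delta\le\delta(I-1)$ indices $j$ at which either changes by more than $\delta/2$.

Instance $j$ is instance $j-1$ throttled by $\theta=1/(I-j+1)$. Multiply all delays by $I$ to make them integers. The proof of Corollary 1 needs only samples and a delay bound, so we can apply it to instance $j-1$ with error $\delta/2$. □

## VII. Conclusion

For directed TCIC networks with zero activation windows and bounded mean delays, any fixed throttle brings the required budget factor down to $\ln^2n/(2\ln\frac1{1-\theta})$. Assuming NP ⊄ BPP, this leading constant and the loss curve $\kappa/(\kappa-1)$ are exact. Serving many groups does not raise the threshold.

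These are worst-case results, and the polynomial running time is large. We have not treated positive activation windows. We also do not know whether undirected networks have a smaller threshold.

## Appendix: Detailed Proof of Lemma 2

A Label Cover instance is a bipartite multigraph with an alphabet $\Sigma$ and a possibly partial map $\mathrm{pr}_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e=(u,v)$ if $\mathrm{pr}_e$ sends the label of the left vertex $u$ to the label of the right vertex $v$. The *value* is the largest fraction of edges that a labeling satisfies.

By [15, Corollary 1.4], for instances whose size and alphabet size are at most $N_0$, it is NP-hard to distinguish value 1 from value at most $(\ln N_0)^{-5}$. We call these the yes case and the no case.

Set $d=\lceil2/\gamma\rceil$ and $m=\lceil4/\gamma^3\rceil$. Choose a constant $D$ with $\Pr[\mathrm{Bin}(D,\gamma/4)\ge d]\ge1-\gamma$. Let $N$ be a sufficiently large constant power of $N_0$. Put $\beta=(1-4\gamma)\Xi/y=O(\ln^2N)$.

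### A. Variables and Tests

Let $U$ contain $\deg(u)$ copies of each left vertex $u$. The variables are the pairs $(\mathbf u,\mathbf a)\in U^m\times\Sigma^m$, and $b=|U|^m$.

A random *query* at a right vertex $v$ is a triple $(e,i,\mathbf u)$. Here $e=(u,v)$ is a uniform edge at $v$, the index $i$ is uniform in $[m]$, the entry $\mathbf u_i$ is a uniform copy of $u$, and the other entries are independent and uniform in $U$. A variable $(\mathbf u,\mathbf a)$ with this tuple $\mathbf u$ *answers* the query with $\mathrm{pr}_e(\mathbf a_i)$, if that is defined.

A *test* consists of a right vertex $v$, drawn in proportion to its degree, and $D$ independent queries at $v$.

In the yes case, a satisfying labeling gives one variable for each tuple $\mathbf u$. These $b$ variables answer every query at $v$ with the label of $v$.

**Claim.** *In the no case, let $S$ be a set of at most $\beta b$ variables. With probability at least $1-2\gamma-o(1)$, a test has $d$ queries whose sets of answers from $S$ are pairwise disjoint and have size at most $(1+\gamma)\beta$ each.*

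*Proof.* The *list* of $\mathbf u$ is $\{\mathbf a:(\mathbf u,\mathbf a)\in S\}$. Call $\mathbf u$, and any query that uses it, *light* if its list has size at most $(1+\gamma)\beta$. By Markov's inequality, a fraction $\nu\ge\gamma/2$ of the tuples is light.

Let $\nu_i(c)$ be the probability that a uniform tuple is light, given $\mathbf u_i=c$. The functions $\nu_i(\mathbf u_i)-\nu$ are projections of $\mathbf 1_{\rm light}-\nu$ onto mutually orthogonal subspaces. Hence $\sum_i\mathrm{Var}(\nu_i)\le1/4$.

Let $\bar\nu(v)$ be the probability that a query at $v$ is light. It is the conditional expectation of $\nu_i(\mathbf u_i)$ given $v$. When $v$ is random, $(i,\mathbf u_i)$ is uniform in $[m]\times U$. Jensen's inequality therefore gives $\mathbb E(\bar\nu(v)-\nu)^2\le1/(4m)$, and

$$\Pr[\bar\nu(v)<\gamma/4]\le\frac4{m\gamma^2}\le\gamma.$$

So the test has at least $d$ light queries with probability at least $1-2\gamma$.

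Let $\psi$ be the probability that two specified queries of the test are both light and share an answer. Construct a random labeling by independent choices at all vertices. Each left vertex $u$ draws $(i,\mathbf u)$ as in a query, draws a uniform $\mathbf a$ from the list of $\mathbf u$, and takes the label $\mathbf a_i$. Each right vertex draws a query and a uniform member of its list, and takes the resulting answer. Undefined choices are made arbitrarily.

For a uniform edge $e=(u,v)$, the edge together with the draw of $u$ is a query at $v$. Given $v$, it is independent of the query drawn by $v$. Hence the labeling satisfies $e$ with probability at least $\psi/((1+\gamma)\beta)^2$. It follows that $\psi=O(\ln^4N/\ln^5N_0)=o(1)$. A union bound over the $\binom D2$ pairs proves the claim. □

### B. An Avoiding Family

Let $s=\lceil\sqrt{\ln N}\rceil$ and $R=\lceil\ln^5N\rceil$. Call the residues modulo $R$ *slots*. We construct a family $\mathcal F$ of maps from slots to $[d]$ with the following property. For every partial map from slots to $[d]$ defined on at most $s$ slots, some member of $\mathcal F$ differs from it at every slot where it is defined.

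There are at most $(Rd+1)^s=N^{o(1)}$ such partial maps. A uniform map avoids a given one with probability at least $(1-1/d)^s\ge e^{-s/(d-1)}$. By conditional expectations, we can repeatedly find a map that avoids at least this fraction of the remaining partial maps. This takes polynomial time and, for large $N$, gives

$$|\mathcal F|\le1+e^{s/(d-1)}\,s\ln(Rd+1)\le e^{s/(d-2)}.$$

### C. The Formulas

Put

$$k_j=\Big\lfloor\frac{(d-2)\ln W_j}{s}\Big\rfloor,\qquad C=\sum_jk_j=(1-o(1))\frac{(d-2)\,\Xi}{s},\qquad C'=\lfloor C/y\rfloor.$$

Call the residues modulo $C'$ *cells*. Distribute the cells $0,\dots,C-1$ among the layers, giving $k_j$ of them to layer $j$. The other cells belong to no layer.

Take a prime $p\in[N_0,2N_0]$ and regard $\Sigma$ as a subset of $\mathbb F_p$. For a polynomial $\chi$ of degree at most 7 over $\mathbb F_p$, with values read in $\{0,\dots,p-1\}$, define

$$\mathrm{cell}(\tau)=\chi(\tau)\bmod C',\qquad \mathrm{slot}(\tau)=\chi(\tau)\bmod R.$$

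For uniform $\chi$, the values $\chi(\tau)$ are uniform and 8-wise independent.

Given a test, a polynomial $\chi$, and $d$ of the test's queries, numbered $1,\dots,d$ in order, we define a block. Its layer $j$ has one clause for each assignment $c\mapsto g_c\in\mathcal F$ to the cells of that layer. The clause contains every variable that answers some query $i\in[d]$ with a label $\tau$ such that

$$\mathrm{cell}(\tau)\text{ belongs to layer }j\quad\text{and}\quad g_{\mathrm{cell}(\tau)}(\mathrm{slot}(\tau))=i.$$

The layer has $|\mathcal F|^{k_j}\le W_j$ clauses. If $k_j=0$, it has one empty clause.

The formula of the pair (test, $\chi$) is the AND of these blocks over all $\binom Dd$ choices of queries. Let $n_1$ be the number of possible tests. List each formula $\lceil N_0n_1\Pr[\text{test}]\rceil$ times. The fraction of the list that has any given property is then at most $1/N_0$ more than its probability under a random test and a uniform $\chi$.

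The number of blocks, the number of variables and $b^2$ are bounded by a power of $N_0$ that depends only on $\gamma$. By the choice of $N$, all three are at most $N$.

### D. The Yes Case

Fix a test, and let $\tau$ be the label of its right vertex. The smallest residues are the most frequent, so $\mathrm{cell}(\tau)<C$ for at least a fraction $C/C'\ge y$ of the polynomials.

For such a polynomial, consider any block and the layer that owns $\mathrm{cell}(\tau)$. Each clause of this layer determines an index $i=g_{\mathrm{cell}(\tau)}(\mathrm{slot}(\tau))$. One of the $b$ chosen variables answers query $i$ with $\tau$, so the clause is true. Thus every block is true, and at least a fraction $y$ of the list is satisfied.

### E. The No Case

Let $|S|\le\beta b$, and fix a test with $d$ queries as in the Claim. Let $\mathcal A\subseteq\Sigma$ be the union of their answer sets. Then $|\mathcal A|\le d(1+\gamma)\beta$, and each $\tau\in\mathcal A$ is an answer to exactly one query $\iota(\tau)\in[d]$.

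For uniform $\chi$, the expected number of elements of $\mathcal A$ in a given cell is at most

$$|\mathcal A|\Big(\frac1{C'}+\frac1p\Big)\le(1+o(1))\,\frac{d}{d-2}\,(1+\gamma)(1-4\gamma)\,s\le(1-\gamma)s.$$

By 8-wise independence, the eighth central moment of this number is $O(s^4)$. So it exceeds $s$ with probability $O(s^{-4})=O(\ln^{-2}N)$. There are only $O(\ln^{3/2}N)$ cells. Also, some two elements of $\mathcal A$ share a slot with probability $O(|\mathcal A|^2/R)=o(1)$.

Hence, with probability $1-o(1)$, every cell contains at most $s$ elements of $\mathcal A$, and all their slots are distinct. In that event, for each cell $c$ we can choose $g_c\in\mathcal F$ with

$$g_c(\mathrm{slot}(\tau))\ne\iota(\tau)\quad\text{for all }\tau\in\mathcal A\text{ with }\mathrm{cell}(\tau)=c.$$

In every layer of the block for these $d$ queries, this choice gives a clause that contains no variable of $S$. The block is false, and so is its formula.

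Therefore $S$ satisfies at most a fraction $2\gamma+o(1)\le3\gamma$ of the list. □
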